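# The Key-Switching Exponent of Black-Box Plaintext-Ciphertext Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the CKKS homomorphic encryption scheme, moving data between the slots of a ciphertext costs a key switching. Bae, Cheon, Hanrot, Park and Stehlé showed that, in ring degree $N$, an $N\times N$ plaintext matrix can be applied to $N$ encrypted vectors with about $2N$ key switchings. A single vector takes $O(\sqrt N)$ key switchings. We ask how many are needed in between.

We answer this question for algorithms that use the scheme only through additions, plaintext multiplications and automorphisms, and that are correct on noiseless plaintexts, either exactly or to arbitrary precision. Suppose that a $d\times m$ matrix fills $dm/N$ ciphertexts, with $m=N^\mu\le N/2$. Multiplying it by a worst-case $d\times d$ plaintext matrix takes $d\cdot N^{-\kappa(\mu)+o(1)}$ key switchings. Here $\kappa(\mu)$ is the largest $\kappa$ for which the rectangular matrix multiplication exponent $\omega(\kappa,\kappa,\mu)$ is at most $1$.

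This improves the exponent of the baby-step giant-step method for every $0<\mu<1$. For $d=N$, a batch of $N^{0.16}$ vectors takes $N^{1/2+o(1)}$ key switchings in total, as a single vector does. The same holds for $\sqrt N$ vectors if and only if $\omega=2$. The improvement is asymptotic, and we claim no practical speed-up.

**Keywords:** Homomorphic encryption, CKKS, key switching, rectangular matrix multiplication, lower bounds.

## 1 Introduction

We study plaintext-ciphertext matrix multiplication (PC-MM): given a matrix $\mathbf U\in\mathbb R^{d\times d}$ in the clear and CKKS encryptions [7] of $\mathbf M\in\mathbb R^{d\times m}$, compute encryptions of $\mathbf U\mathbf M$. In private inference, $\mathbf U$ is a weight matrix and $m$ is the number of tokens or queries processed together. A standard measure of cost is the number of key switchings.

Let $N$ be the ring degree, and take $d=N$ for now, with one ciphertext per column. There are three situations.

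- **One vector.** For $m=1$, the baby-step giant-step (BSGS) method [10] uses $O(\sqrt N)$ key switchings.
- **A square matrix.** For $m=N$, Bae, Cheon, Hanrot, Park and Stehlé [2] transpose the encrypted matrix with the algorithm of Park [18], form linear combinations of the ciphertexts, and transpose back. This takes about two key switchings per vector.
- **Intermediate batches.** For $1<m<N$, matrix versions of BSGS use $O(\sqrt{mN})$ key switchings. In dimension $d$, the count is $O(d\sqrt{m/N})$; see, e.g., [11,17,25].

The bound $\sqrt{mN}$ interpolates between the two extreme cases, so one might expect it to be optimal. The work [2] suggests a reason for doubt. It separates an encrypted product into data movement, which requires key switchings, and arithmetic, which can be left to any cleartext algorithm. Could a better cleartext algorithm also reduce the *data movement*? Conversely, must every saving in key switchings come from a better cleartext algorithm? We show that both answers are positive at the level of exponents.

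### 1.1 Counting key switchings

We consider programs made of homomorphic additions, multiplications by plaintext polynomials, and automorphisms. Each nontrivial automorphism costs one key switching, and everything else is free. The program may depend on $\mathbf U$ in an arbitrary way, and all automorphism keys are available. This model contains the diagonal and BSGS methods, as well as the square PC-MM algorithm described above.

The model has two limitations. First, it excludes operations on the internal components of ciphertexts, such as the MLWE decomposition and the RGSW external product in [2], or the modulus raising step of bootstrapping. Second, correctness is defined on noiseless plaintexts. Our lower bound extends to programs whose error can be made arbitrarily small, but says nothing about a precision fixed in advance.

### 1.2 Contributions

Let $\omega(a,b,c)$ be the exponent of multiplying an $x^a\times x^b$ matrix by an $x^b\times x^c$ matrix over $\mathbb C$. For $\mu\in[0,1]$, define

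$$\kappa(\mu)=\max\{\kappa\ge0:\ \omega(\kappa,\kappa,\mu)\le1\}.$$

We call a format *packed* if the entries of the matrix fill the coefficients, or the slots, of $dm/N$ ciphertexts in some fixed order (see Section 3.1).

**Theorem 1.** *Let $N$ be a power of two. Let $d,m\ge1$ satisfy $m\le N/2$ and $N\mid dm$, and put $\mu=\log_Nm$. In the model above, the following hold for every packed format.*

1. *For every $\varepsilon>0$, every $\mathbf U\in\mathbb R^{d\times d}$ has a program with $O_\varepsilon(d\,N^{-\kappa(\mu)+\varepsilon})$ key switchings, multiplicative depth $O_\varepsilon(1)$, and $O_\varepsilon(N^\varepsilon)$ distinct automorphisms.*
2. *For all $\mathbf U$ outside a proper algebraic subset of $\mathbb R^{d\times d}$, every program uses more than $d\,N^{-\kappa(\mu)}/6$ key switchings.*

The order of the entries is arbitrary, so the theorem also covers multiplication by a plaintext matrix on the right. No conjecture on matrix multiplication is used: the two bounds match whatever the true exponents are.

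**Explicit exponents.** Schoolbook multiplication gives $\kappa(\mu)\ge(1-\mu)/2$, which is the BSGS bound. Strassen's algorithm already makes this inequality strict for every $0<\mu<1$. Table 1 lists some consequences for $d=N$.

| Batch size $m$ | BSGS exponent | Optimal exponent | Cleartext bound used |
|---|---|---|---|
| $N^{0.16}$ | $0.58$ | $1/2$ | $\alpha>0.321$ [22] |
| $N^{0.356}$ | $0.678$ | $\le0.644$ | $\omega\le\log_27$ [20] |
| $N^{0.42}$ | $0.71$ | $\le0.579$ | $\omega<2.3714$ [1] |
| $N^{0.23}$ | $0.615$ | $1/2$ | $\alpha>0.465$ [15] |
| $N^{4/9}$ | $13/18$ | $\le5/9$ | $\omega\le9/4$ [16] |

*Table 1. Exponent of $N$ in the number of key switchings, for $d=N$. Here $\alpha$ is the dual exponent of matrix multiplication. The last two rows rely on recent preprints, which our proofs do not use.*

**Arbitrary encodings.** One can avoid key switchings by letting the client encode its matrix redundantly, as in Cheetah [12]. We show that, for every linear encoding and decoding independent of $\mathbf U$, the number of ciphertexts plus the worst-case number of key switchings exceeds $d\,N^{-\kappa(\mu)}/2$. This bound is also tight up to a factor $N^{o(1)}$ (Corollary 2).

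### 1.3 Technical overview

We view the $N$ slots as $N$ processors, all of which know $\mathbf U$. Plaintext multiplications are local computations. An automorphism lets each processor send one value and receive one value.

**The algorithm.** Cut $\mathbf U$ into a $k\times k$ array of blocks, and $\mathbf M$ into a $k\times m$ array of short vectors. Suppose that a $k\times k\times m$ product can be computed with $N$ multiplications. Then $\mathbf U\mathbf M$ reduces to $N$ matrix-vector products in dimension $d/k$, and we give one of them to each slot. Only $d/k$ values have to enter and leave each slot, because the matrix operand is cleartext. We can take $k$ close to $N^{\kappa(\mu)}$. The linear maps of the bilinear algorithm are Kronecker powers, so they factor into sparse matrices, which we evaluate with permutation networks.

**The lower bound.** Consider a program with $n$ input ciphertexts and $t$ key switchings, and put $T=t+n$. Its constants form one $T\times T$ matrix per slot. For generic $\mathbf U$, we may take these constants to be algebraic functions of $\mathbf U$, and differentiate the program with respect to $\mathbf U$. The derivative is a bilinear algorithm, which reduces a $d\times d\times m$ product to $N$ matrix-vector products in dimension $T$.

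Counting its multiplications would only show that the rank of the large product is at most $NT^2$. We keep the block structure instead. With $k=\lfloor d/T\rfloor$, the reduction reads

$$\langle k,k,m\rangle\otimes\langle T,T,1\rangle\ \trianglelefteq\ \langle N\rangle\otimes\langle T,T,1\rangle .$$

The common factor cancels asymptotically. Hence $\langle k,k,m\rangle$ has asymptotic rank at most $N$, which is the condition that the algorithm needs.

### 1.4 Related works

Gentry, Halevi and Smart [8] introduced permutation networks for packed ciphertexts; see also [9]. Section 3 is a constant-depth form of their technique. Their general method can evaluate a fast matrix multiplication circuit, at a cost of about the circuit size divided by $N$. This can beat BSGS for small $d$. For $d=N$, it gives a bound of at least $N$.

Giving one block product of a fast algorithm to each processor is the idea behind the congested clique algorithms of Censor-Hillel et al. [6] and Le Gall [13]. Our algorithm adapts it to slots, with one operand known to all processors. Wang and Raviv [23] study the related problem of applying a known matrix to one distributed vector.

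Bkakria et al. [4] prove lower bounds on rotations by counting dependencies. These bounds are logarithmic when all keys are available. Ballard et al. [3] bound the communication needed to execute a given fast algorithm, whereas our bound ranges over all programs.

Differentiating the constants of a linear circuit to obtain a bound on tensor rank is used in [24, Appendix B.1]. Cancellation through tensor powers is classical [19,21]. To our knowledge, neither tool has been applied to key switchings, and the characterization in Theorem 1 is new.

## 2 Preliminaries

Matrices are written in bold, $\odot$ is the entrywise product, and $\log$ is in base 2. A matrix is *$s$-sparse* if each row and each column has at most $s$ nonzero entries. Constants in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$.

### 2.1 Slots and programs

Let $N\ge2$ be a power of two, $\zeta=e^{i\pi/N}$ and $G=(\mathbb Z/2N\mathbb Z)^\times$, so that $|G|=N$. For $K\in\{\mathbb R,\mathbb C\}$, put $\mathcal R_K=K[X]/(X^N+1)$.

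For $g\in G$, *slot $g$* of $f\in\mathcal R_{\mathbb C}$ is $f(\zeta^g)$. The slots identify $\mathcal R_{\mathbb C}$ with the ring $\mathbb C^G$. For $h\in G$, let $\sigma_h(f)=f(X^h)$. Slot $g$ of $\sigma_h(f)$ is slot $gh$ of $f$.

**Definition 1.** A *program over $K$* is a straight-line program with registers in $\mathcal R_K$ and with the following instructions:

- $\mathsf{Add}$, which computes $v+v'$;
- $\mathsf{PCMult}$, which computes $c\cdot v$ for a constant $c\in\mathcal R_K$;
- $\mathsf{Aut}$, which computes $\sigma_h(v)$ for some $h\ne1$.

Its *cost* is the number of $\mathsf{Aut}$ instructions. Its *depth* is the largest number of $\mathsf{PCMult}$ instructions on a path.

Programs are real unless stated otherwise. A real program can be run on complex inputs. Conversely, a complex program can be simulated by writing each register as $v_0+iv_1$ with $v_0,v_1\in\mathcal R_{\mathbb R}$. This doubles the cost and multiplies the length by a constant. It preserves the depth and the set of automorphisms used. We may therefore design our algorithm over $\mathbb C$.

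We fix an ordering of $G$. Applying a matrix to a register means applying it to the vector of slots. Vectors and matrices of size less than $N$ are padded with zeros.

### 2.2 Bilinear complexity

We write $\langle a,b,c\rangle$ for the bilinear map that multiplies an $a\times b$ matrix by a $b\times c$ matrix, and $\langle r\rangle$ for the entrywise product in dimension $r$. Tensor products of such maps multiply the dimensions. The rank of a bilinear map $\mathcal S$ is $R(\mathcal S)$, and its asymptotic rank is $\widetilde R(\mathcal S)=\lim_jR(\mathcal S^{\otimes j})^{1/j}$.

The inequality $R(\langle k,k,m\rangle)\le r$ means that there are matrices $\mathbf A\in\mathbb C^{r\times k^2}$, $\mathbf B\in\mathbb C^{r\times km}$ and $\mathbf C\in\mathbb C^{km\times r}$ such that

$$\operatorname{vec}(\mathbf V\mathbf W)=\mathbf C\big(\mathbf A\operatorname{vec}(\mathbf V)\odot\mathbf B\operatorname{vec}(\mathbf W)\big)\tag{1}$$

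for all $\mathbf V\in\mathbb C^{k\times k}$ and $\mathbf W\in\mathbb C^{k\times m}$. This forces $km\le r$. The $\ell$-th Kronecker powers of $\mathbf A,\mathbf B,\mathbf C$ satisfy (1) for $\langle k^\ell,k^\ell,m^\ell\rangle$, with a suitable ordering of the entries in $\operatorname{vec}$.

Over a field $K$, we say that $\mathcal S$ is a *degeneration* of $\mathcal S'$, written $\mathcal S\trianglelefteq\mathcal S'$, if there are linear maps $f_1,f_2,f_3$ over the Laurent series field $K((\eta))$ with

$$f_3\big(\mathcal S'(f_1x,f_2y)\big)=\mathcal S(x,y)+O(\eta)$$

for all $x,y$ over $K$. We use the following standard facts, from [5, Chapter 15] and [14].

- Degeneration is transitive and compatible with tensor products. If $\mathcal S\trianglelefteq\mathcal S'$, then $\widetilde R(\mathcal S)\le\widetilde R(\mathcal S')$.
- The rank of a complex bilinear map is the same over every extension field of $\mathbb C$.
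- For $a,b,c\ge0$, the limit
$$\omega(a,b,c)=\lim_{x\to\infty}\log_xR\big(\langle\lceil x^a\rceil,\lceil x^b\rceil,\lceil x^c\rceil\rangle\big)$$
exists. It is symmetric, nondecreasing, continuous, homogeneous and convex. It lies between $\max(a+b,b+c,a+c)$ and $a+b+c$.

As usual, $\omega=\omega(1,1,1)$ and $\alpha=\max\{c:\omega(1,1,c)=2\}$.

**Lemma 1.** *The function $\kappa$ is nonincreasing and concave on $[0,1]$, and*

$$(1-\mu)/2\le\kappa(\mu)\le\min(1/2,\,1-\mu).$$

*The left inequality is strict for $0<\mu<1$. We have $\kappa(\mu)=1/2$ if and only if $\mu\le\alpha/2$. If $\omega\le\omega_0$ and $\mu\le1/\omega_0$, then $\kappa(\mu)\ge1/\omega_0$.*

*Proof.* The set $\{(\kappa,\mu):\omega(\kappa,\kappa,\mu)\le1\}$ is compact, convex and closed downwards in the nonnegative quadrant. This gives monotonicity and concavity. The displayed bounds follow from those on $\omega(a,b,c)$. The last two claims follow by homogeneity and monotonicity.

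Finally, $\kappa(\mu)-(1-\mu)/2$ is concave and nonnegative. It is positive at $\mu=1/\omega$ because $\omega<3$, so it is positive on $(0,1)$. ∎

## 3 Formats and format conversions

### 3.1 Matrix formats

**Definition 2.** A *format with $n$ ciphertexts* is a pair of $\mathbb R$-linear maps

$$\mathsf{Ecd}:\mathbb R^{d\times m}\to\mathcal R_{\mathbb R}^n,\qquad\mathsf{Dcd}:\mathcal R_{\mathbb R}^n\to\mathbb R^{d\times m}.$$

Let $\lambda_{\mathbf U}$ be the map $\mathbf M\mapsto\mathbf U\mathbf M$. A program computing $F:\mathcal R_{\mathbb R}^n\to\mathcal R_{\mathbb R}^n$ is a *program for $\mathbf U$* if $\mathsf{Dcd}\circ F\circ\mathsf{Ecd}=\lambda_{\mathbf U}$.

A real polynomial has two usual systems of $N$ real coordinates. The first consists of its coefficients. The second consists of the real and imaginary parts of one slot from each conjugate pair. A format is *packed* if $nN=dm$, if $\mathsf{Ecd}$ writes the entries of the matrix bijectively into the coordinates of one of these systems, and if $\mathsf{Dcd}=\mathsf{Ecd}^{-1}$. The plaintext layouts of the RLWE and shared-$s$ formats of [2] are packed.

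For a packed format, let $\boldsymbol\Psi\in\mathbb C^{N\times N}$ map the coordinates of a polynomial to its slots.

In the second system, $\boldsymbol\Psi$ and its inverse are 2-sparse. In the first, the radix-2 FFT writes each of them as a product of $\log N$ matrices that are 2-sparse. By grouping factors, we obtain the following in both cases: for every $L\ge1$, each of $\boldsymbol\Psi$ and $\boldsymbol\Psi^{-1}$ is a product of $L$ matrices that are $2N^{1/L}$-sparse.

### 3.2 Permuting slots

The next two lemmas follow the approach of [8]. We include proofs in order to track the depth and the keys.

**Lemma 2.** *Let $L\ge1$. Every permutation of the slots has a complex program of depth at most $2L-1$ and cost at most $8LN^{2/L}$. Its automorphisms belong to a set of size at most $4LN^{2/L}$ that does not depend on the permutation.*

*Proof.* The abelian 2-group $G$ has a chain of subgroups, from $G$ to $\{1\}$, with $L$ steps of index at most $2^{\lceil(\log N)/L\rceil}\le2N^{1/L}$. Let $D_1,\dots,D_L$ be transversals for these steps. Multiplication identifies $D_1\times\dots\times D_L$ with $G$.

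We claim that every permutation $\pi$ of this product is a composition of $2L-1$ permutations that each change only one coordinate, in the order $1,\dots,L,\dots,1$. This is clear for $L=1$. Otherwise, write $x=(x_1,x')$, and form the bipartite multigraph with an edge from $x'$ to $\pi(x)'$ for each $x$. It is $|D_1|$-regular. By König's theorem, it has a proper edge colouring $\chi$ with colours in $D_1$. The three maps

$$x\ \mapsto\ (\chi(x),x')\ \mapsto\ (\chi(x),\pi(x)')\ \mapsto\ \pi(x)$$

are then permutations. The outer two change only the first coordinate. The middle one preserves it, so we can factor it by induction, simultaneously for all values of that coordinate. This proves the claim.

A permutation that changes only coordinate $j$ has the form

$$v\mapsto\sum_{h\in D_jD_j^{-1}}c_h\,\sigma_h(v),$$

where the slots of each $c_h$ are in $\{0,1\}$. It has depth one and cost at most $|D_j|^2\le4N^{2/L}$. ∎

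### 3.3 Sparse linear maps

**Lemma 3.** *Consider a linear map from at most $\nu$ registers to at most $\nu$ registers, whose matrix on the slots is $s$-sparse. It has a complex program of depth at most $2L+1$, cost at most $8Ls\nu N^{2/L}$ and length $O(s\nu(\nu+LN^{2/L}))$. This program uses only the automorphisms of Lemma 2.*

*Proof.* Form a bipartite multigraph on two copies of $G$. For each nonzero entry of the matrix, draw an edge from its source slot to its target slot. All degrees are at most $s\nu$. By König's theorem, the edges split into at most $s\nu$ matchings. We process each matching in three steps.

1. Form one register whose slot $g$ is the source value of the edge leaving $g$, multiplied by the corresponding matrix entry, or zero if there is no such edge. This register is an $\mathcal R_{\mathbb C}$-linear combination of the inputs.
2. Permute its slots by a permutation that extends the matching, using Lemma 2.
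3. Add each slot to its target register, using masks with slots in $\{0,1\}$.

Every matrix entry contributes exactly once, and only the second step uses automorphisms. ∎

## 4 The PC-MM algorithm

Let $\mathbf A_0,\mathbf B_0,\mathbf C_0$ satisfy (1) for $\langle k_0,k_0,m_0\rangle$, with $r_0\ge2$ products. Set

$$\ell=\lfloor\log_{r_0}N\rfloor,\qquad k=k_0^\ell,\qquad m'=m_0^\ell,\qquad b=\lceil d/k\rceil,\qquad e=\lceil m/m'\rceil .$$

Let $\mathbf A,\mathbf B,\mathbf C$ be the $\ell$-th Kronecker powers of $\mathbf A_0,\mathbf B_0,\mathbf C_0$. Since $km'\le r_0^\ell\le N$, the inputs and outputs of $\mathbf B$ and $\mathbf C$ fit in one register. It also follows that $n=dm/N\le be$.

Pad $\mathbf U$ to size $kb\times kb$ and $\mathbf M$ to size $kb\times em'$. For $0\le p,p'<b$ and $0\le f<e$, define

$$\mathbf U_{p,p'}=(U_{ib+p,\,jb+p'})_{0\le i,j<k},\qquad\mathbf M_{p,f}=(M_{jb+p,\,fm'+c})_{0\le j<k,\ 0\le c<m'}.$$

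Define $(\mathbf U\mathbf M)_{p,f}$ in the same way as $\mathbf M_{p,f}$. It equals $\sum_{p'}\mathbf U_{p,p'}\mathbf M_{p',f}$, so (1) gives

$$\operatorname{vec}\big((\mathbf U\mathbf M)_{p,f}\big)=\mathbf C\sum_{0\le p'<b}\mathbf A\operatorname{vec}(\mathbf U_{p,p'})\odot\mathbf B\operatorname{vec}(\mathbf M_{p',f}).\tag{2}$$

The sum in (2) is computed slot by slot, without key switching. This yields Algorithm 1.

> **Algorithm 1.** PC-MM from a bilinear algorithm.
>
> **Require:** $n$ registers holding $\mathsf{Ecd}(\mathbf M)$, in a packed format.
>
> **Require:** Constants $c_{p,p'}$ with slot vectors $\mathbf A\operatorname{vec}(\mathbf U_{p,p'})$.
>
> **Ensure:** $n$ registers holding $\mathsf{Ecd}(\mathbf U\mathbf M)$.
>
> 1. Apply $\boldsymbol\Psi^{-1}$ to each input register.
> 2. Rearrange the values so that register $z_{p,f}$ holds $\operatorname{vec}(\mathbf M_{p,f})$.
> 3. Apply $\mathbf B$ to each $z_{p,f}$.
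> 4. Set $y_{p,f}\gets\sum_{p'}c_{p,p'}\cdot z_{p',f}$ for all $p,f$.
> 5. Apply $\mathbf C$ to each $y_{p,f}$.
> 6. Drop the padding, and arrange the values in $n$ registers in the order prescribed by the format.
> 7. Apply $\boldsymbol\Psi$ to each of these registers and return them.

**Theorem 2.** *Assume the hypotheses of Theorem 1. Let $\varepsilon>0$ and $t_0=d\,N^{-\kappa(\mu)+\varepsilon}$. For a suitable base algorithm, Algorithm 1 gives a program for $\mathbf U$ of cost $O_\varepsilon(t_0)$, length $O_\varepsilon(t_0^2)$ and depth $O_\varepsilon(1)$. It uses $O_\varepsilon(N^\varepsilon)$ distinct automorphisms.*

*Proof.* Correctness follows from (2). For the cost, we may assume that $\varepsilon\le1$. Put

$$\delta=\varepsilon/6,\qquad L=\lceil1/\delta\rceil,\qquad\mu'=\delta\lfloor\mu/\delta\rfloor,\qquad\kappa'=\kappa(\mu')\ge\kappa(\mu).$$

*Choice of the base algorithm.* We have $\omega(\kappa',\kappa',\mu')\le1$. Hence, for a large enough $x$, there is a base algorithm with

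$$k_0=\lceil x^{\kappa'}\rceil,\qquad m_0=\lceil x^{\mu'}\rceil,\qquad r_0=\lfloor x^{1+\delta}\rfloor\ge2.$$

For a given $\varepsilon$, there are finitely many possible values of $\mu'$. We fix one base algorithm for each, so that $r_0=O_\varepsilon(1)$.

Since $r_0^\ell\ge N/r_0$, we have

$$k\ge(r_0^\ell)^{\kappa'/(1+\delta)}\ge N^{\kappa(\mu)-\delta}/r_0 .$$

Similarly, $m'\ge N^{\mu'-\delta}/r_0\ge mN^{-2\delta}/r_0$. Also, $d\ge N/m\ge N^{\kappa(\mu)}$ by Lemma 1. Therefore

$$be=O_\varepsilon\big(d\,N^{-\kappa(\mu)+3\delta}\big).\tag{3}$$

*Sparse factorizations.* Write $\ell=\ell_1+\dots+\ell_L$ with $0\le\ell_j\le\lceil\ell/L\rceil$. Then $\mathbf B$ is a product of $L$ matrices of the form $\mathbf I\otimes\mathbf B_0^{\otimes\ell_j}\otimes\mathbf I$. As $k_0m_0\le r_0$, all their dimensions are at most $r_0^\ell\le N$. The $j$-th factor is $r_0^{\ell_j}$-sparse, and $r_0^{\ell_j}\le r_0N^{1/L}$. The same holds for $\mathbf C$.

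Steps 1 and 7 are factored as in Section 3.1, and Steps 2 and 6 are 1-sparse. Thus, apart from Step 4, the algorithm consists of $4L+2$ maps that are $r_0N^{1/L}$-sparse and act on at most $be$ registers.

*Total cost.* By Lemma 3 and (3), these maps cost $O_\varepsilon(be\,N^{3/L})=O_\varepsilon(t_0)$, and have length $O_\varepsilon(t_0^2)$. Step 4 has cost zero and length $O(b^2e)$. The total depth is at most $(4L+2)(2L+1)+1$, and at most $4LN^{2/L}$ distinct automorphisms occur. The simulation of Section 2.1 turns this complex program into a real one. ∎

This proves the first part of Theorem 1.

**Precision aspects.** Suppose that $\mathbf U$ and $\mathbf M$ have entries in $[-1,1]$. The constants of the program come from masks, FFT factors and Kronecker powers of fixed matrices, so their magnitudes are at most $N^{O_\varepsilon(1)}$. The program has $O_\varepsilon(1)$ layers, each forming linear combinations of polynomially many terms. Intermediate values and the amplification of errors are therefore bounded by $(Nd)^{O_\varepsilon(1)}$. It consumes a constant number of levels, whereas the algorithms of [2] consume one. The hidden constants are large, and we have not implemented it.

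## 5 The lower bound

We now turn programs with few key switchings into cleartext matrix multiplication algorithms. Fix any format with $n\ge1$ ciphertexts and an integer $t\ge0$, and put $T=t+n$. We extend $\mathsf{Ecd}$ and $\mathsf{Dcd}$ by $\mathbb C$-linearity.

### 5.1 A normal form for programs

Consider a program of cost at most $t$. By adding unused instructions, we may assume that its cost is exactly $t$. Let $x_1,\dots,x_n$ be its inputs and $y_1,\dots,y_n$ its outputs. Write its $\mathsf{Aut}$ instructions, in order, as $w_j=\sigma_{h_j}(v_j)$, and let $\mathbf h=(h_1,\dots,h_t)$.

Each $v_j$ is an $\mathcal R_{\mathbb C}$-linear combination of the inputs and of $w_1,\dots,w_{j-1}$. Each output is such a combination of the inputs and of all the $w_j$. Hence

$$(v,y)=\Theta\,(w,x),$$

where $\Theta$ acts on slot $g$ through a matrix $\Theta_g\in\mathbb C^{T\times T}$, and entry $(j,j')$ of $\Theta_g$ vanishes for $j\le j'\le t$. Let $\mathcal P$ be the vector space of all families $(\Theta_g)_{g\in G}$ with this pattern of zeros.

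Define

$$\Pi(v,y)=(\sigma_{h_1}(v_1),\dots,\sigma_{h_t}(v_t),0),\qquad Jx=(0,x),\qquad J'(v,y)=y.$$

Then $(w,x)=Jx+\Pi\Theta(w,x)$. The pattern of zeros implies that $(\Pi\Theta)^{t+1}=0$. The program therefore computes

$$F_{\mathbf h}(\Theta)=J'\,\Theta\,(I-\Pi\Theta)^{-1}J,\tag{4}$$

and $F_{\mathbf h}$ is a polynomial map on $\mathcal P$.

Let $Z_{\mathbf h}$ be the Zariski closure of $\{\mathsf{Dcd}\circ F_{\mathbf h}(\Theta)\circ\mathsf{Ecd}:\Theta\in\mathcal P\}$, and put

$$Y_t=\bigcup_{\mathbf h\in G^t}\{\mathbf U\in\mathbb C^{d\times d}:\lambda_{\mathbf U}\in Z_{\mathbf h}\}.$$

The union is finite, so $Y_t$ is an algebraic set. It contains every $\mathbf U$ that has a program of cost at most $t$. It also contains every $\mathbf U$ for which programs of cost at most $t$ approximate $\lambda_{\mathbf U}$ arbitrarily well. We will show that $Y_t\ne\mathbb C^{d\times d}$ when $t$ is small.

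### 5.2 Reducing cleartext multiplication to PC-MM

To handle the closure, we use a standard lemma on approximation along curves; compare [5, Section 20.6].

**Lemma 4.** *Let $K$ be algebraically closed, let $f:K^a\to K^{a'}$ be a polynomial map, and let $y$ lie in the Zariski closure of its image. Then $f(\theta)=y+O(\eta)$ for some $\theta\in K((\eta))^a$.*

*Proof.* We may assume that $y$ is not in the image. Let $\Gamma$ be the closure of the graph of $f$ in $\mathbb P^a\times K^{a'}$. It is irreducible. Its projection to $K^{a'}$ is closed, so $\Gamma$ has a point above $y$.

Choose an irreducible curve in $\Gamma$ that passes through this point and meets the graph. Normalize the curve, and complete its local ring at a point above the chosen one. The completed ring is $K[[\eta]]$. The first $a$ affine coordinates are rational functions on the curve, and their expansions give $\theta$. ∎

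**Lemma 5.** *If $Y_t=\mathbb C^{d\times d}$, then over some extension field $K$ of $\mathbb C$,*

$$\langle d,d,m\rangle\trianglelefteq\langle N\rangle\otimes\langle T,T,1\rangle .$$

*Proof.* The space $\mathbb C^{d\times d}$ is irreducible. Hence there is a single $\mathbf h$ such that $\lambda_{\mathbf U}\in Z_{\mathbf h}$ for all complex $\mathbf U$.

Now let $\mathbf U=(u_{ij})$ be a matrix of indeterminates, and let $K$ be an algebraic closure of $\mathbb C(u_{ij}:i,j)$. Consider a polynomial over $K$ that vanishes at $\mathsf{Dcd}\circ F_{\mathbf h}(\Theta)\circ\mathsf{Ecd}$ for all $\Theta\in\mathcal P\otimes K$. Expanding its coefficients in a $\mathbb C$-basis of $K$ writes it as a $K$-linear combination of complex polynomials that vanish on $Z_{\mathbf h}$. Each of these vanishes at $\lambda_{\mathbf U}$, since it does so for all complex values of the $u_{ij}$. Lemma 4 therefore applies over $K$. It gives $\Theta\in\mathcal P\otimes K((\eta))$ with

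$$\mathsf{Dcd}\circ F_{\mathbf h}(\Theta)\circ\mathsf{Ecd}=\lambda_{\mathbf U}+O(\eta).\tag{5}$$

The derivation $\partial/\partial u_{ij}$ extends to $K$, because the extension is algebraic and of characteristic zero. Applying it coefficientwise gives a derivation $\partial_{ij}$ of $K((\eta))$. This derivation vanishes on $\mathbb C$ and preserves $\eta K[[\eta]]$.

Put $P=(I-\Pi\Theta)^{-1}$ and $Q=I+\Theta P\Pi$. Since $\Pi$ is constant, we have $\partial_{ij}P=P\Pi(\partial_{ij}\Theta)P$. Hence

$$\partial_{ij}(\Theta P)=Q\,(\partial_{ij}\Theta)\,P.$$

For $\mathbf V\in K^{d\times d}$, define $\Lambda(\mathbf V)=\sum_{i,j}V_{ij}\,\partial_{ij}\Theta$. We apply $\partial_{ij}$ to (5), multiply by $V_{ij}$, and sum over $i,j$. Using (4), we obtain, for all $\mathbf V\in K^{d\times d}$ and $\mathbf M\in K^{d\times m}$,

$$(\mathsf{Dcd}\,J'Q)\cdot\Lambda(\mathbf V)\cdot(PJ\,\mathsf{Ecd})(\mathbf M)=\mathbf V\mathbf M+O(\eta).$$

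The two maps in parentheses depend on neither $\mathbf V$ nor $\mathbf M$. The operator $\Lambda(\mathbf V)$ is linear in $\mathbf V$, and it is block diagonal with $N$ blocks of size $T\times T$. Multiplying such an operator by a vector is the bilinear map $\langle N\rangle\otimes\langle T,T,1\rangle$. The last identity is thus the required degeneration. ∎

**Theorem 3.** *Let $1\le m\le N$ and $\mu=\log_Nm$. For every $d$ and every format with $n$ ciphertexts, $Y_t=\mathbb C^{d\times d}$ implies*

$$t+n>\tfrac12\,d\,N^{-\kappa(\mu)}.$$

*Proof.* Let $k=\lfloor d/T\rfloor$. If $k=0$, then $T>d$ and we are done. Otherwise, put $\mathcal S=\langle k,k,m\rangle$ and $\mathcal T=\langle T,T,1\rangle$. Since $kT\le d$, Lemma 5 gives

$$\mathcal S\otimes\mathcal T=\langle kT,kT,m\rangle\trianglelefteq\langle N\rangle\otimes\mathcal T .$$

Applying this relation $j$ times, each time to one copy of $\mathcal S$, yields

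$$\mathcal S^{\otimes j}\ \trianglelefteq\ \mathcal S^{\otimes j}\otimes\mathcal T\ \trianglelefteq\ \langle N^j\rangle\otimes\mathcal T .$$

Hence $\widetilde R(\mathcal S)^j\le N^jT^2$ for every $j$, and so $\widetilde R(\mathcal S)\le N$. This holds over $K$, and therefore over $\mathbb C$.

Taking $x=N^j$ in the definition of the exponent gives

$$\omega(\log_Nk,\log_Nk,\mu)=\log_N\widetilde R(\mathcal S)\le1 .$$

Thus $k\le N^{\kappa(\mu)}$, and $d/T<k+1\le2N^{\kappa(\mu)}$. ∎

### 5.3 Packed formats

Theorem 3 bounds $t+n$. For packed formats with $m\le N/2$, we now show that $t$ is a constant fraction of this sum.

**Lemma 6.** *For a packed format, $Y_t=\mathbb C^{d\times d}$ implies $t\ge n(1-m/N)$.*

*Proof.* Fix $g\in G$. Let $W\subset\mathcal R_{\mathbb C}^n$ be the $n$-dimensional space of tuples supported on slot $g$.

Run the normal form on an input in $W$, and suppose that slot $g$ of every $v_j$ is zero. By induction on $j$, all the $v_j$ and $w_j$ are then zero, so the output lies in $W$. We have imposed only $t$ linear conditions. Thus the map $W\to\mathcal R_{\mathbb C}^n/W$ induced by $F_{\mathbf h}(\Theta)$ has rank at most $t$.

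A bound on the rank persists in the Zariski closure. Put $V=\mathsf{Ecd}^{-1}(W)\subset\mathbb C^{d\times m}$. For every invertible $\mathbf U\in Y_t$, we obtain

$$n-\dim(V\cap\mathbf UV)\le t.\tag{6}$$

Let $\mathbf M_1,\dots,\mathbf M_n$ be an orthonormal basis of $V$ for the Frobenius inner product. Take for $\mathbf U$ a uniformly random signed permutation matrix. Its entries are centred and uncorrelated, with variance $1/d$. Hence

$$\mathbb E\sum_{i,j}|\langle\mathbf M_i,\mathbf U\mathbf M_j\rangle|^2=\frac1d\sum_{i,j}\|\mathbf M_j\mathbf M_i^*\|_F^2\le\frac{n^2}d=\frac{nm}N .$$

The sum on the left is the squared Frobenius norm of the product of the orthogonal projectors onto $V$ and $\mathbf UV$. That product is the identity on $V\cap\mathbf UV$, so the sum is at least $\dim(V\cap\mathbf UV)$. Some $\mathbf U$ therefore has $\dim(V\cap\mathbf UV)\le nm/N$, and (6) gives the result. ∎

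*Proof of Theorem 1, second part.* Let $t=\lfloor d\,N^{-\kappa(\mu)}/6\rfloor$, and suppose that $Y_t=\mathbb C^{d\times d}$. Since $m\le N/2$, Lemma 6 gives $n\le2t$. Theorem 3 then gives $3t>d\,N^{-\kappa(\mu)}/2$, a contradiction.

Hence a nonzero polynomial vanishes on $Y_t$. Its real zeros form a proper algebraic subset of $\mathbb R^{d\times d}$. A matrix outside this subset has no program of cost at most $t$, and cannot be approximated arbitrarily well by such programs. ∎

**Ciphertext multiplications.** For exact programs, the lower bounds remain valid if products of two registers and additions of constants are allowed for free. Indeed, each register is then a polynomial function of the inputs, and we can replace it by its linear part at zero. The linear part of $vv'$ is $v(0)\,v'_{\rm lin}+v'(0)\,v_{\rm lin}$. This gives a program as in Definition 1, of the same cost, for the same $\mathbf U$.

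## 6 Consequences

We return to the setting of the introduction. Let $\mathrm{KS}(N,m)$ be the worst-case number of key switchings needed, in the model of Definition 1, to apply one $N\times N$ matrix to $m$ ciphertexts that each hold one vector.

**Corollary 1.** *Fix $0\le\mu<1$, and let $m=\lfloor N^\mu\rfloor$, where $N\to\infty$ through powers of two. Then*

$$\mathrm{KS}(N,m)=N^{1-\kappa(\mu)+o(1)}.$$

*In particular:*

1. *the exponent is smaller than $(1+\mu)/2$ whenever $\mu>0$;*
2. *$\mathrm{KS}(N,m)=N^{1/2+o(1)}$ if and only if $\mu\le\alpha/2$;*
3. *$\mathrm{KS}(N,\lfloor\sqrt N\rfloor)=N^{1/2+o(1)}$ if and only if $\omega=2$;*
4. *$N^{o(1)}$ key switchings per vector suffice if and only if $\omega(1,1,c)=1+c$ for $c=\mu/(1-\mu)$.*

*Proof.* We have $\log_Nm\to\mu$, with equality throughout when $\mu=0$. The concave function $\kappa$ is continuous on $(0,1)$. The formula thus follows from Theorem 1.

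Items 1 and 2 follow from Lemma 1. Item 3 follows because $\alpha=1$ is equivalent to $\omega=2$. The condition in item 4 is $\kappa(\mu)=1-\mu$, that is, $\omega(1-\mu,1-\mu,\mu)=1$. Dividing by $1-\mu$ gives the stated form. ∎

Finally, the same exponent governs protocols in which the client prepares the data and the server performs no key switching.

**Corollary 2.** *Let $N,d,m,\mu$ be as in Theorem 1. In every format, the number of ciphertexts plus the worst-case cost exceeds $d\,N^{-\kappa(\mu)}/2$. Conversely, for every $\varepsilon>0$, there is a format with $O_\varepsilon(d\,N^{-\kappa(\mu)+\varepsilon})$ ciphertexts in which every $\mathbf U$ has a program of cost zero and depth one.*

*Proof.* If every real $\mathbf U$ has a program of cost at most $t$, then $Y_t=\mathbb C^{d\times d}$, since real matrices are Zariski dense. The first claim then follows from Theorem 3.

For the second, only Step 4 of Algorithm 1 depends on $\mathbf U$. We make Steps 1–3 part of the encoding, and Steps 5–7, followed by taking real parts, part of the decoding. The remaining program acts on $2be$ real registers, with cost zero and depth one. Equation (3) bounds their number. ∎
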